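# THE LEARNING RATES AT WHICH A MANY-RESPONSE BETA MODEL CONVERGES CAN FORM ANY $F_{\sigma\delta}$ SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A beta model chooses among finitely many responses with probabilities proportional to $\beta^{\text{score}}$, where $\beta>1$ sets the learning rate. The scores start at zero, and each response adds a fixed vector to them. The convergence set of the model consists of those $\beta$ for which the probability of a designated response tends to one almost surely.

With two responses, convergence is decided by the signs of the increments, whatever the value of $\beta$. Martin (1973) proposed extending the theory of such models to $n$ dimensions. We determine exactly which convergence sets occur when more responses are allowed.

They are the $F_{\sigma\delta}$ subsets of $(1,\infty)$. If the designated response strictly reinforces itself, they are the $G_\delta$ subsets. In each case a single one-parameter family of models, with a fixed but large number of responses, produces all of them. Integer increments produce exactly the effective versions of these classes. For example, one integer model converges almost surely for every rational $\beta$ and oscillates almost surely for every irrational $\beta$.

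## CHAPTER 1
## INTRODUCTION

Many adaptive procedures keep a weight for each available response, choose in proportion to the weights, and multiply the weights by factors that depend on the choice. The logarithms of the weights, which we call scores, then change additively. In mathematical psychology this is the beta model of Luce (1959). Raising all the factors to a common power changes the rate of learning. Our question is how almost sure convergence can depend on that rate.

For two responses, Lamperti and Suppes (1960) and Norman (1970) related the limiting behavior to the signs of the two mean increments. Martin (1973) treated vanishing means and applied the theory to Holland's reproductive plans, in which her exponent $k_2$ is the learning rate. Since only signs enter these criteria, the rate is irrelevant. In her conclusions Martin proposed extending the results on linear additive models to $n$ dimensions. For increments built from a cycle graph, Costa, Menshikov, Shcherbakov and Vachkovskaia (2018) have described the limiting behavior in detail.

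Related systems are known to be capable of computation. Gamarnik (2002) and Gamarnik and Katz (2010) simulate counter machines by constrained walks and by reflected paths. Andrade, Frongillo and Piliouras (2022) prove that replicator dynamics, the continuous counterpart of the beta model, is Turing complete. Hirota (2026) obtains noncomputable basin probabilities for it. In these constructions the dynamics are deterministic, and the conclusion is that some property or quantity cannot be computed. We seek the exact class of parameter sets that can occur. This requires one model that works at every $\beta>1$, although every finite sequence of mistakes has positive probability.

The answer has the form of the theorem of Hahn (1919) and Sierpiński (1921), that the convergence sets of sequences of continuous functions are the $F_{\sigma\delta}$ sets. Cover (1973) and Dembo and Peres (1994) study the related question of which hypotheses a sequential test can eventually decide. Those authors may use arbitrary functions or tests. We have only one finite matrix.

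Several ideas in the construction are borrowed. A system that measures its own parameter and computes with it appears in Bausch, Cubitt and Watson (2021). Storing an infinite table in a real coefficient is due to Siegelmann and Sontag (1994). Our clock is a version of the expanding cycle of Shapley (1964), and clocks also drive the simulations of Gamarnik and Katz and of Hirota. Restarting a computation with a growing time limit is used by Blondel et al. (2001).

Chapter 2 shows that every convergence set is $F_{\sigma\delta}$, and that the learning rate can already matter with four responses. Chapter 3 constructs a program that tolerates errors. Chapter 4 embeds it in a beta model and proves that every $F_{\sigma\delta}$ set occurs. Throughout, the initial scores are equal and a response may change the scores of other responses.

## CHAPTER 2
## BETA MODELS AND CONVERGENCE SETS

**Definition 2.1:** Let $A$ be a real square matrix indexed by a set of $n$ responses, and let $\beta>1$. The *beta model* has scores $L_t\in\mathbb R^n$, with $L_0=0$. At time $t$ it makes response $j$ with probability
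$$p_t(j)=\frac{\beta^{L_t(j)}}{\sum_i\beta^{L_t(i)}},$$
and then sets $L_{t+1}(i)=L_t(i)+A_{ij}$ for all $i$.

**Definition 2.2:** Let one response be labelled $0$. The model *converges* if $p_t(0)\to1$. It *oscillates* if $\liminf p_t(0)=0$ and $\limsup p_t(0)=1$. The *convergence set* is
$$C(A)=\{\beta>1:\text{ the model converges with probability }1\}.$$
The matrix is *strict* if $A_{00}>A_{i0}$ for all $i\ne0$.

**Example 2.3:** With two responses, let $m_j=A_{0j}-A_{1j}$. If $m_0<0$, convergence is impossible, since it would give response 0 frequency one and drive $L_t(0)-L_t(1)$ to $-\infty$. If $m_1<0$, response 1 is made forever with positive probability. If $m_0,m_1\ge0$, the difference of the scores is nondecreasing, and it is a.s. unbounded unless $m_0=m_1=0$. Thus $C(A)$ is either empty or all of $(1,\infty)$.

**Definition 2.4:** A subset of $(1,\infty)$ is $G_\delta$ if it equals $\bigcap_kU_k$ with the $U_k$ open, and $F_\sigma$ if its complement is $G_\delta$. It is $F_{\sigma\delta}$ if its complement equals $\bigcup_e\bigcap_kU_{e,k}$ with the $U_{e,k}$ open. All indices are nonnegative integers.

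A family of open sets is *effective* if one algorithm lists, for each member, rational open intervals whose union is that member. In the plane we use rectangles. A set is *effectively* of one of the three types if its family can be chosen effective. These are the classes $\Pi^0_2$, $\Sigma^0_2$ and $\Pi^0_3$, respectively.

**Theorem 2.5:** $C(A)$ is $F_{\sigma\delta}$, and it is $G_\delta$ if $A$ is strict. For integer $A$, both statements hold effectively.

**Proof:** Put $D_t=L_t(0)-\max_{i\ne0}L_t(i)$. Convergence means $D_t\to\infty$. Hence $\beta\notin C(A)$ if and only if there is an $e\ge1$ such that, for every $k$, some $m\ge k$ satisfies
$$P_\beta\Big(\min_{k\le t\le m}D_t\le e\Big)>1/e .$$
This probability is continuous in $\beta$, which gives the first statement.

For strict $A$, let $\delta=\min_{i\neq0}(A_{00}-A_{i0})$. Once $D_t\ge k$, the probability of ever making a response other than 0 is at most $n\beta^{-k}/(1-\beta^{-\delta})$. So $\beta\in C(A)$ if and only if for every $k\ge1$ there is a $t$ with $P_\beta(D_t\ge k)>1-1/k$.

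For integer $A$ these probabilities are rational functions of $\beta$ that can be computed from the indices, so the families of open sets are effective. ∎

The $F_{\sigma\delta}$ bound uses only continuity in $\beta$. By dominated convergence it also holds when response $j$ adds a random vector with an arbitrary fixed distribution $Q_j$.

For the converse, a model must be able to measure $\beta$. Three responses are enough for this.

**Definition 2.6:** The *probe* is the chain $y_t$ on $\mathbb Z$, started at 0, that moves by $+1$, $0$ or $-1$ with probabilities proportional to $\beta^{-y}$, $1$ and $\beta^{y}$.

**Lemma 2.7:** There is a continuous, strictly decreasing function $\gamma:(1,\infty)\to(0,1)$, computable at rational arguments, with the following property. Almost surely $y_t=o(t)$, and the number of zero moves among the first $t$ moves is $\gamma(\beta)t+O(t^{2/3})$. Moreover $\gamma(8)<1/4<\gamma(4)$.

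The proof is in Appendix A. We also need to turn the behavior of one model into convergence of another. Write $\phi(x)=\beta^x/(1+\beta^x)$.

**Definition 2.8:** Take a beta model and a linear function $H$ of its response counts. Its *neutral extension* has one new response, labelled 0, which has score $H$ and changes no score when it is made. The *strict extension* is the same, except that the new response adds 1 to its own score. Let $\Delta_t=H_t-\max_iL_t(i)$, evaluated in the original model.

**Lemma 2.9:**

(a) The neutral extension can be coupled to the original model so that, almost surely, it converges if $\Delta_t\to\infty$, and it oscillates if $\liminf\Delta_t=-\infty$ and $\limsup\Delta_t=\infty$.

(b) The strict extension converges with probability 1 if a.s. $\Delta_t\ge0$ infinitely often. It converges with probability less than 1 if a.s. $\limsup\Delta_t/t<0$.

**Proof:** Given that response 0 is not made, the other $n$ responses have their original probabilities. We may therefore generate the original path first, and then insert a string of 0's before each of its steps. An infinite string ends the construction.

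Let $N$ be the amount that response 0 has added to its own score. The probability of inserting another 0 before step $t$ lies between $\phi(\Delta_t+N-\log_\beta n)$ and $\phi(\Delta_t+N)$. In the neutral case $N=0$ and all strings are finite, which proves (a).

In the strict case, each time with $\Delta_t\ge0$ starts an infinite string with conditional probability at least $\prod_{i\ge0}\phi(i-\log_\beta n)>0$. Along such a string the model converges. If instead $\limsup\Delta_t/t<0$, then $\sum_t\phi(\Delta_t)<\infty$. With positive probability no 0 is inserted, and then $p_t(0)\to0$. ∎

**Example 2.10:** The probe is a beta model with scores $-y,0,y$. Let $H_t$ be four times the number of zero moves, minus $t$. The strict extension has matrix
$$A=\begin{pmatrix}1&-1&3&-1\\0&-1&0&1\\0&0&0&0\\0&1&0&-1\end{pmatrix},$$
and $\Delta_t/t\to4\gamma(\beta)-1$. Define $\beta_c\in(4,8)$ by $\gamma(\beta_c)=1/4$. Then $C(A)$ contains every $\beta\in(1,\beta_c)$ and no $\beta>\beta_c$.

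Now fix $\beta=2$, and let each response add $k$ times its column with probability $1/k$, and nothing otherwise. Apart from idle steps, this is the model with parameter $2^k$. It converges almost surely for $k=2$ but not for $k=3$, although the mean increments are the same. So no criterion based on the means covers all additive models with four responses.

## CHAPTER 3
## MACHINES THAT TOLERATE ERRORS

A beta model can begin with any finite sequence of responses. A computation inside it must therefore recover from an arbitrary state, and must tolerate small errors forever. This chapter solves that problem without reference to probability.

**Definition 3.1:** A *machine* has a finite vector $\zeta$ of real variables and three constant positive inputs $\gamma,\theta,\rho$. An *expression* is an integer linear combination of the variables, the inputs and 1. The machine consists of

1. expressions $F_1,\dots,F_\nu$;
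2. for each pattern $\omega\in\{+,-\}^\nu$, a vector $M_\omega$ of expressions, one for each variable;
3. a set of *signalling* patterns.

**Definition 3.2:** A *noisy execution* is a sequence $(\zeta_r,\omega_r)$, with arbitrary initial $\zeta$, for which there are summable numbers $\varepsilon_r\ge0$ such that
$$\|\zeta_{r+1}-M_{\omega_r}(\zeta_r)\|_\infty\le\varepsilon_r$$
and the $i$th sign in $\omega_r$ is that of $F_i(\zeta_r)$ whenever $|F_i(\zeta_r)|>\varepsilon_r$. It *signals* at step $r$ if $\omega_r$ is a signalling pattern.

We describe machines by finite programs. Each line compares some expressions with zero and, according to the results, assigns expressions to the variables and selects the next line.

To obtain a machine from a program, store the line number in a variable $\lambda$, and include $2\lambda-2j+1$ among the $F_i$ for each line $j$. A pattern is interpreted as being at the largest $j$ for which this sign is $+$, or at line 1 if there is none. The vector $M_\omega$ carries out that line and sets $\lambda$ to the next line number. Once the errors are below $1/4$, a noisy execution follows the lines of the program.

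**Lemma 3.3:** For every effective family of open sets $V_{e,k}\subset\mathbb R^2$, there is a machine whose noisy executions all satisfy the following.

(a) If there are infinitely many signals, then $(\gamma,\theta)\in\bigcap_kV_{e,k}$ for some $e$.

(b) If $(\gamma,\theta)\in\bigcap_kV_{e,k}$ for some $e\le\rho$, then there are infinitely many signals.

**Proof:** Taking finite intersections, we may assume that $V_{e,k}$ decreases in $k$. Call a tuple $(e,k,d,u,u')$ of nonnegative integers, with $d\ge1$, *admissible* if the closed square with center $(u/d,u'/d)$ and half-side $2/d$ lies in one of the rectangles listed for $V_{e,k}$.

The admissible tuples are computably enumerable. Since counter machines are universal (Minsky 1967), there is a counter machine which, started with zero counters, runs forever and presents exactly these tuples. We implement its zero tests by comparing counters with $1/2$.

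Our program has variables $R,T,m$ and finitely many work variables.

1. Set $R:=R+1$, set $T$ to this value, and set all work variables to 0.
2. Run the counter machine. For each tuple presented, compute $d\gamma$ and $d\theta$ by repeated addition in spare work variables. Go to part 3 if
$$|d\gamma-u|<1,\qquad|d\theta-u'|<1,\qquad e<\rho+1,\qquad k>m .$$
Otherwise continue the enumeration. Every line of this part also subtracts 1 from $T$, and is replaced by a jump to part 1 if $T<0$.
3. Signal, set $m:=m+1$, and go to part 1.

Discard an initial segment of the execution, so that the remaining errors sum to less than $1/10$ and the lines are followed correctly. Because of the timer $T$, part 1 is visited infinitely often, and so $R\to\infty$. The variable $m$ tends to infinity if there are infinitely many signals, and is bounded otherwise.

After a visit to part 1, work variables are changed only by resetting, copying, or adding $\pm1$, $\gamma$ or $\theta$. None of these operations magnifies an error, so each work variable stays within $1/10$ of its ideal value. All zero tests are therefore correct. Each displayed inequality is decided correctly whenever it holds or fails by more than $3/10$.

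It follows that every late signal comes from a tuple with $(\gamma,\theta)\in V_{e,k}$, $e<\rho+2$ and $k>m-1$. If there are infinitely many signals, one value of $e$ occurs with unbounded $k$. This proves (a).

Now assume the hypothesis of (b), and suppose that there are only finitely many signals. Choose $k>\sup m+1$. For large $d$, the integers $u,u'$ nearest to $d\gamma,d\theta$ give an admissible tuple, and it satisfies all four inequalities with margin at least $1/2$. Once $R$ is large, every pass through part 2 reaches this tuple or succeeds earlier. This gives infinitely many signals, a contradiction. ∎

## CHAPTER 4
## REALIZATION OF CONVERGENCE SETS

### Section I: Menus and the Clock

**Definition 4.1:** A *scheme* has a state $x\in\mathbb Z^d$, initially 0, and finitely many *menus*. A menu is a finite list of real linear forms in $x$. At each step one item is drawn from each menu, independently, with the probability of an item $f$ proportional to $\beta^{f(x)}$. The state then moves by an integer vector $v(\sigma)$ determined by the tuple $\sigma$ of items drawn.

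A *test* of $f$ is the menu $(f,0)$. It *passes* if the first item is drawn, which has probability $\phi(f(x))$.

Every scheme is a beta model. Its responses are the tuples $\sigma$. If $f_\sigma$ is the sum of the forms in $\sigma$, the matrix $A_{\sigma\tau}=f_\sigma(v(\tau))$ gives $L_t(\sigma)=f_\sigma(x_t)$. This matrix does not depend on $\beta$.

**Definition 4.2:** For integers $J\ge3$ and $\Lambda\ge10$, the *clock* has coordinates $c_1,\dots,c_J$, with indices modulo $J$, and the menu $(c_1,\dots,c_J)$. When item $j$ is drawn, we say the clock *shows* $j$. Then $c_j$ is unchanged, $c_{j+1}$ increases by 1, and every other $c_i$ decreases by $\Lambda$.

**Lemma 4.3:** Almost surely there are times $t_k\to\infty$ and lengths $\ell_k$ such that, for all large $k$, the clock shows $k\bmod J$ throughout $[t_k,t_k+\ell_k)$, and
$$0\le t_{k+1}-t_k-\ell_k=O(k),\qquad(\Lambda-7)t_k\le\ell_k\le(\Lambda+1)t_k .$$

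**Proof:** Say that $j$ *leads by* $E$ if $c_j-c_i\ge E$ for all $i\ne j$. Suppose that $j$ leads by $2D$, where $D\ge2$ is an integer, and put $\ell=c_j-c_{j+1}-D\ge D$. A *regular passage* consists of $\ell$ draws of $j$, followed by draws from $\{j,j+1\}$ until $c_{j+1}-c_j\ge2D+2$. Below, $i$ denotes any index other than $j$ and $j+1$.

After $s<\ell$ draws of $j$, we have $c_j-c_{j+1}=D+\ell-s$ and $c_j-c_i\ge2D+\Lambda s$. Summing geometric series shows that the first part of the passage fails with probability $O(\beta^{-D})$, uniformly in the state.

In the second part, $c_{j+1}-c_j$ starts at $-D$ and gains at least 1 per step. This part therefore lasts at most $3D+2\le4D$ steps. The difference $c_{j+1}-c_i$ starts at $D+\Lambda\ell$ or more and loses at most 1 per step. It thus remains at least $(\Lambda-3)\ell\ge2D+2$, and the second part fails with probability at most $4DJ\beta^{-D}$.

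After a regular passage, $j+1$ leads by $2(D+1)$. The next passage, with parameter $D+1$, has
$$\ell'\ge(\Lambda-3)\ell-(D+1)\ge(\Lambda-5)\ell .$$
The failure probabilities are summable over $D$. Fix $D$ so large that, from any lead of $E=2D$, all subsequent passages are regular with probability at least $1/2$.

From an arbitrary state, let $c_j$ be a largest coordinate and consider $E$ draws of $j$. If $j$ does not then lead by $E$, we have $|c_{j+1}-c_j|\le E$ and $c_j-c_i\ge\Lambda E$. A further $E$ draws of $j+1$ then make $j+1$ lead by $E$. Each of these draws is of an item within $E$ of the largest, so together they have probability at least $(J\beta^E)^{-2E}$.

Thus the event that an infinite succession of regular passages occurs has conditional probability bounded below at all times. By Lévy's zero-one law it has probability one.

Number the passages so that the $k$th begins, at time $t_k$, with $\ell_k$ draws of $k\bmod J$. Its parameter is $k+O(1)$, which gives the first estimate. Differences of clock coordinates change by at most $\Lambda+1$ per step, so $\ell_k\le(\Lambda+1)t_k$. Finally,
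$$t_k\le\sum_{i<k}\ell_i+O(k^2)\le\frac{\ell_k}{\Lambda-6}+O(k^2),$$
and $\ell_k$ grows exponentially. This gives the lower bound on $\ell_k$. ∎

We call $[t_k,t_k+\ell_k)$ the $k$th *slot*, and we call the steps between slots *stray*. *Cycle* $r$ consists of slots $rJ+1,\dots,rJ+J$ and the stray steps that follow them. For large $k$ we have $\ell_k\ge3t_k$, $t_{k+1}\ge4t_k$ and $\log t_k=O(k)$. Cycle $r$ contains $O(r)$ stray steps.

### Section II: Registers

**Definition 4.4:** We adjoin to the clock further coordinates called *registers*. Some of these are *flags*, and for each flag $s$ there is a test of $s$. To each position of the clock we attach an instruction, which acts only at steps when the clock shows that position. Let $z$ be a register and $f$ a linear form in the other registers.

1. RAISE$(z,f)$ has its own test of $f-z$, and adds 1 to $z$ if the test passes.
2. LOWER$(z,f)$ has its own test of $z-f$, and subtracts 1 from $z$ if the test passes.
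3. SETTLE$(s)$ adds 1 to the flag $s$ if the test of $s$ passes, and subtracts 1 otherwise.

We write $z:=f$ for RAISE$(z,f)$ followed by LOWER$(z,f)$. An instruction may be *guarded* by a pattern of signs. It then acts only if the flag tests return that pattern, a pass counting as $+$.

**Definition 4.5:** Given a machine and $\theta>0$, its *scheme* has the clock, two coordinates $y,h$, and the following registers: $a,b,a',b',g$; a flag $s_i$ for each $F_i$; and $z_j,z'_j$ for each variable $\zeta_j$. For an expression $F$, let $\bar F$ be the linear form obtained by the substitutions
$$\zeta_j\mapsto z_j,\qquad1\mapsto b,\qquad\gamma\mapsto g,\qquad\theta\mapsto\theta b,\qquad\rho\mapsto b'.$$
The instructions, in order, are as follows.

1. RAISE$(a,2b)$, RAISE$(b,a)$, RAISE$(a',2b')$, RAISE$(b',a')$.
2. For each $i$: $s_i:=\bar F_i$, then SETTLE$(s_i)$.
3. For each $\omega$ and $j$: $z'_j:=2\bar M_{\omega,j}$, guarded by $\omega$.
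4. For each $j$: $z_j:=z'_j$.
5. One final instruction that changes no register.

Let $J$ be the number of instructions. There is also a menu $(-y,0,y)$. Whenever $b$ increases, $y$ moves by $+1$, $0$ or $-1$ according to the item drawn from this menu, and $g$ increases by 1 if that move is zero. At other steps $y$ and $g$ are unchanged.

The coordinate $h$ increases by 1 when the clock shows $J$ and the flag tests return a signalling pattern. At every other step it decreases by 1.

Let the integer $K$ bound the sum of the absolute coefficients of each tested form, omitting the terms in $\theta b$. Take $\Lambda=3K+13$.

The steps $v(\sigma)$ do not depend on $\theta$. Hence the matrix of this scheme is an integer matrix plus $\theta$ times another integer matrix.

The clock is not affected by the other coordinates. We condition on its path, so that the slots are fixed intervals. Constants in $O(\cdot)$ may depend on $\beta$, $\theta$ and the sample path.

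**Lemma 4.6:** Almost surely the following hold in slot $k$, for all large $k$.

(a) A test whose form has absolute value at least $2\log_\beta t_{k+1}$ passes if and only if that value is positive.

(b) Suppose the instruction is RAISE$(z,f)$, its guard (if any) is met throughout the slot, and initially $f-z\le(K+1)t_k$. Then at the end $z>f$ and $z=\max(z_{\rm old},f)+O(k)$. The symmetric statement holds for LOWER.

(c) SETTLE$(s)$ ends with $|s|\ge\kappa\ell_k$, where $\kappa=\phi(1)-1/2>0$. It preserves the sign of $s$ if initially $|s|\ge2\log_\beta t_{k+1}$.

**Proof:** Give each test its own independent uniform variables $\xi_t$, so that a test of $f$ passes when $\xi_t<\phi(f(x_t))$. By the Borel–Cantelli lemma, $t^{-2}<\xi_t<1-t^{-2}$ for all large $t$. This gives (a).

By Hoeffding's inequality and Borel–Cantelli, each test has $\xi_t<1/2$ at more than $\ell_k/3$ steps of every late slot. Also $\ell_k/3\ge(K+2)t_k$. In (b), the value of $f$ is constant during the slot, and each of these steps increases $z$ as long as $z\le f$. So $z$ ends above $f$. By (a), it cannot increase once $z\ge f+2\log_\beta t_{k+1}$.

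In (c), the integer $|s|$ changes by $\pm1$ at each step, and it increases with conditional probability at least $\phi(1)$. Its drift is thus at least $2\kappa$. The Azuma–Hoeffding inequality and Borel–Cantelli give the lower bound. The statement about the sign follows from (a). ∎

Part (c) makes a flag large even when the comparison it records is too close to call. All the guarded instructions in a cycle will therefore see the same pattern.

**Lemma 4.7:** Fix $\beta>1$ and $\theta>0$. For the scheme of a machine there is a random variable $\rho>0$ with $P(\rho\ge e)>0$ for every $e$. Almost surely $b_t=o(t)$, and there is a noisy execution on the inputs $\gamma(\beta),\theta,\rho$ such that:

(a) if it signals finitely often, then $h_t/t\to-1$;

(b) if it signals infinitely often, then $\limsup h_t/t\ge1/2$ and $\liminf h_t/t\le-1/2$.

**Proof:** Each register changes by at most 1 per step. So it is bounded by $t$ in absolute value, and the stray steps of cycle $r$ change it by $O(r)$.

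*1. The unit.* The forms in stage 1 do not involve $\theta$, so Lemma 4.6(b) applies to them. Let $a(r),b(r)$ be the values at the end of the second slot of cycle $r$. These registers never decrease. For large $r$ we obtain
$$b(r+1)>a(r+1)>2b(r),\qquad a(r+1)=2b(r)+O(r),\qquad b(r+1)=2b(r)+O(r).$$
Hence $2^{-r}b(r)$ eventually increases to a finite limit $W>0$, and $b(r)=W2^r+O(r)$. In the same way, $b'(r)=W'2^r+O(r)$ at the end of the fourth slot, with $0<W'<\infty$. Put $\rho=W'/W$.

Time grows by a factor of at least 4 per slot, so $b_t=o(t)$. The terms in $\theta b$ are therefore negligible, and the size condition of Lemma 4.6(b) eventually holds for every instruction.

*2. The ratio is unbounded.* Given the clock, $W$ and $W'$ are independent, because they depend on different tests. Fix a large $r$. With positive probability, the test of RAISE$(b',a')$ passes throughout its slot in cycle $r$, and then $b'(r)\ge3^r$.

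Independently, with probability at least $1/2$, the two tests governing $a'$ and $b'$ have $\xi_t<1/2$ on more than a third of every later slot. As in the proof of Lemma 4.6(b), this alone gives $b'(i+1)>2b'(i)$ for all $i\ge r$. So $W'\ge(3/2)^r$ with positive probability. Since $r$ is arbitrarily large, $P(\rho\ge e)>0$ for every $e$.

*3. The measurement.* The times at which $b$ increases are determined by the clock and two tests, none of which involves $y$. Observed at these times, $y$ is the probe. By Lemma 2.7, $g=\gamma(\beta)b+O(b^{2/3})$.

*4. The execution.* Let $\zeta_r$ be the vector $z$ at the start of cycle $r$, divided by $W2^r$. For each expression $F$ of the machine, throughout stages 2 and 3,
$$\bar F=W2^r\big(F(\zeta_r)+O(2^{-r/3})\big).$$
An assignment sets its register to the required value with error $O(r)$, by two applications of Lemma 4.6(b).

Let $\omega_r$ be the signs of the flags after stage 2. By Lemma 4.6(c), the $i$th sign is that of $F_i(\zeta_r)$ unless $|F_i(\zeta_r)|=O(2^{-r/3})$. For the rest of the cycle all flags are exponentially large in $r$, so by Lemma 4.6(a) their tests return $\omega_r$ at every step. In stage 3, therefore, only the assignments guarded by $\omega_r$ act. After stage 4,
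$$\zeta_{r+1}=M_{\omega_r}(\zeta_r)+O(2^{-r/3}).$$
From some cycle on, this is a noisy execution.

*5. The output.* If there are finitely many signals, then eventually $h$ increases only at stray steps. These number $O(\log^2t)$ up to time $t$, which gives (a).

If a late cycle signals and $k$ is its last slot, then at the end of that slot
$$h\ge\ell_k-t_k\ge(t_k+\ell_k)/2.$$
At the end of the first slot of any late cycle, similarly, $h_t\le-t/2$. This gives (b). ∎

### Section III: Prescribing the Convergence Set

The coefficient $\theta$ will hold a description of the desired set.

**Lemma 4.8:** There is an effective family of open sets $V_{e,k}\subset\mathbb R^2$ with the following property. For every family of open sets $U_{e,k}\subset(1,\infty)$, some $\theta>0$ satisfies
$$U_{e,k}=\{\beta>1:(\gamma(\beta),\theta)\in V_{e,k}\}\qquad\text{for all }e,k.$$
If the family $U_{e,k}$ is effective, $\theta$ can be an integer.

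**Proof:** List as $(e_i,k_i,I_i)$, $i\ge1$, all triples consisting of two indices and an open interval with rational endpoints greater than 1. Every family $U_{e,k}$ has the form
$$U_{e,k}=\bigcup\{I_i:i\in S,\ (e_i,k_i)=(e,k)\}$$
for a set $S$ of positive integers. For an effective family, $S$ can be chosen computably enumerable.

Let $S_2,S_3,\dots$ be a standard listing of the computably enumerable sets. Define
$$O_i=\{\theta\in(0,1):4^{i-1}\theta\bmod1\in(\tfrac12,1)\}\ \cup\bigcup_{m:\ i\in S_m}(m-\tfrac12,m+\tfrac12).$$
Every $S$ equals $\{i:\theta\in O_i\}$ for some $\theta$. In general, take the number in $(0,1)$ whose $i$th digit in base 4 is 2 for $i\in S$ and 1 otherwise. If $S=S_m$, we may instead take $\theta=m$.

Let $V_{e,k}$ be the union of the sets $\gamma(I_i)\times O_i$ with $(e_i,k_i)=(e,k)$. By Lemma 2.7 this is an effective family of open sets. The required identity holds because $\gamma$ is injective. ∎

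**Theorem 4.9:**

(a) There are integer matrices $A,A'$ such that every $F_{\sigma\delta}$ set $B\subset(1,\infty)$ equals $C(A+\theta A')$ for some $\theta>0$. The model can be chosen to oscillate with positive probability for every $\beta\notin B$, and with probability 1 if $B$ is $F_\sigma$.

(b) There are integer matrices $\tilde A,\tilde A'$ such that $\tilde A+\theta\tilde A'$ is always strict, and every $G_\delta$ set $B\subset(1,\infty)$ equals $C(\tilde A+\theta\tilde A')$ for some $\theta>0$.

(c) In each case, $\theta$ can be an integer if $B$ is effectively of the stated type.

**Proof:** Apply Lemma 3.3 to the family of Lemma 4.8, and form the scheme of the resulting machine. Given open sets $U_{e,k}$, choose $\theta$ by Lemma 4.8 and put $G_e=\bigcap_kU_{e,k}$. By Lemmas 3.3 and 4.7:

- If $\beta$ lies in no $G_e$, there are a.s. finitely many signals.
- If $\beta\in G_e$, there are infinitely many signals a.s. on the event $\{\rho\ge e\}$. This event has positive probability, and it has probability 1 when $e=0$.

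Since $b_t=o(t)$, there is a positive integer $K_1$, independent of $\beta$ and $\theta$, such that a.s. every score of the scheme has absolute value at most $K_1t+o(t)$.

For (a), write the complement of $B$ as $\bigcup_eG_e$. If $B$ is $F_\sigma$, take every $G_e$ equal to that complement. Form the neutral extension with $H=-4K_1h$. When there are finitely many signals, Lemma 4.7(a) gives $\Delta_t\to\infty$. When there are infinitely many, Lemma 4.7(b) gives $\liminf\Delta_t=-\infty$ and $\limsup\Delta_t=\infty$. Now apply Lemma 2.9(a).

For (b), take every $G_e$ equal to $B$, and form the strict extension with $H=4K_1h$. For $\beta\in B$ we have $\limsup\Delta_t/t\ge K_1$ a.s. For $\beta\notin B$ we have $\limsup\Delta_t/t\le-3K_1$ a.s. Now apply Lemma 2.9(b).

In both extensions the new row and column are integral and independent of $\theta$, so the matrices have the stated form. Part (c) follows from the last sentence of Lemma 4.8. ∎

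Together with Theorem 2.5, this gives the classification.

**Corollary 4.10:** As $A$ ranges over the square matrices of each kind below, the sets $C(A)$ are exactly the following subsets of $(1,\infty)$.

| | Real entries | Integer entries |
|---|---|---|
| All matrices | $F_{\sigma\delta}$ | effectively $F_{\sigma\delta}$ |
| Strict matrices | $G_\delta$ | effectively $G_\delta$ |

**Corollary 4.11:**

(a) Some integer model converges a.s. for every rational $\beta$ and oscillates a.s. for every irrational $\beta$.

(b) Some strict integer model converges a.s. exactly when $\beta$ is transcendental. No strict model does so exactly when $\beta$ is rational.

(c) For some fixed strict integer matrix, no algorithm decides almost sure convergence from the integer $\beta\ge2$.

**Proof:** The rationals are effectively $F_\sigma$, and the transcendental numbers are effectively $G_\delta$. By Baire's theorem, the rationals are not $G_\delta$. For (c), take the union of the intervals $(m-\frac12,m+\frac12)$ over an undecidable, computably enumerable set of integers $m\ge2$. ∎

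## CHAPTER 5
## CONCLUSIONS

In the two-response theory, the learning rate has no bearing on convergence. Example 2.10 shows that this already fails with four responses, and that the mean increments then need not decide the question.

Theorems 2.5 and 4.9 show how far the failure extends. For a sufficiently large fixed number of responses, the only restriction on the convergence set is that it be $F_{\sigma\delta}$. Strict reinforcement of the designated response, which corresponds to a positive mean in Norman's theorem, reduces this to $G_\delta$. A response with zero increment, which corresponds to the vanishing means considered by Martin, suffices for the whole class. Any extension of her results to $n$ dimensions must either restrict the increments or accommodate all of these sets.

Our examples start from equal scores and rely on exact linear relations among their entries. They have off-diagonal entries, so they are additive models but not reproductive plans. We have not shown that their convergence sets survive perturbation of the matrix or of the initial scores, and we have not tried to minimize the number of responses.

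## APPENDIX A

**Proof of Lemma 2.7:** Put $q=1/\beta$ and $Z(y)=1+q^y+q^{-y}$. The measure $Z(y)q^{y^2}$ is reversible for the probe, since the flow between $y$ and $y+1$ is $q^{y^2+y}$ in each direction. Its total mass is $\Theta+2\Theta'$, where
$$\Theta=\sum_{y\in\mathbb Z}q^{y^2},\qquad\Theta'=\sum_{y\in\mathbb Z}q^{y^2+y}.$$
The stationary frequency of zero moves is therefore
$$\gamma=\frac{\Theta}{\Theta+2\Theta'}.$$
The series have geometric tail bounds, so $\gamma$ is continuous and is computable at rational $\beta$.

Away from 0, the drift of $|y|$ is negative and bounded away from zero. The times between visits to 0 thus have an exponential moment. For each excursion, consider the number of zero moves minus $\gamma$ times the length. These variables are independent and identically distributed, with mean zero and finite variance. By the law of the iterated logarithm, their sum up to time $t$ is a.s. $O(t^{2/3})$. The unfinished excursion has length $O(\log t)$ a.s., which also gives $y_t=o(t)$.

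For monotonicity we use Jacobi's triple product,
$$\sum_yq^{y^2}w^y=\prod_{m\ge1}(1-q^{2m})(1+wq^{2m-1})(1+w^{-1}q^{2m-1}).$$
Taking $w=1$ and $w=q$, and expanding the logarithms, we find
$$\log\frac{2\Theta}{\Theta'}=2\sum_{j\ge1}(-1)^{j-1}\log(1+q^j)=2\sum_{m\ge1}\frac{(-1)^{m-1}}m\,\frac{q^m}{1+q^m}.$$
Applying $q\,d/dq$ gives
$$2\sum_{m\ge1}(-1)^{m-1}\frac{q^m}{(1+q^m)^2}.$$
This alternating series has terms that decrease strictly to zero in absolute value, so it is positive. Hence $\gamma$ increases strictly with $q$ and decreases strictly with $\beta$.

Finally, $\gamma-1/4$ has the sign of $3\Theta-2\Theta'$. At $\beta=4$ we have $\Theta>1.5$ and $\Theta'<2.13$. At $\beta=8$ we have $\Theta<1.26$ and $\Theta'>2$. ∎
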